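# Straight or Smooth: An Inverse-Square Law for Flows from Gaussian Noise to Bounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Among the first $K$ rounds of exact reflow, some rectified flow has straightness defect $S=O(1/K)$. This guarantee does not control the drift. We determine how straight an ODE model with a Lipschitz drift can be. The source is $\mathcal N(0,I_d)$, the target lies in the unit ball, and the drift at time $t$ is $L(1-t)^{-3}$-Lipschitz, a condition that the first rectified flow from independent pairs meets with $L=1$. Let $W$ be the squared Wasserstein error of the output.

In each fixed dimension, the smallest achievable $S+W$ has worst-case order exactly $L^{-2}$. This order is attained by rectifying a blurred optimal coupling once, whereas exactly straight flows have worst-case order $L^{-1}$. When $L^2\ge Cd\log L$, the worst case lies between $c\sqrt d/L^2$ and $C\sqrt d\log L/L^2$. Smooth connected data do not improve the worst-case exponent. For every $d\ge2$ we give a smooth arc, whose arclength measure is a Lipschitz image of the Gaussian, on which every such flow has $S+W\ge c_d(L\log L)^{-2}$.

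## 1 Introduction

An ODE generative model draws $Z_0\sim\pi_0$ and follows $\mathrm dZ_t=v(Z_t,t)\,\mathrm dt$, with the aim that $Z_1\sim\pi_1$. Two properties make such a model convenient. Straight paths make it cheap to simulate. A Lipschitz drift makes it stable and easier to approximate by a network.

Liu, Gong and Liu [1] measure the first property by

$$S(\boldsymbol Z)=\int_0^1\mathbb E\|\dot Z_t-(Z_1-Z_0)\|^2\,\mathrm dt .$$

They prove that the iterates $\boldsymbol Z^k$ of their reflow procedure, when well defined, satisfy $\min_{k\le K}S(\boldsymbol Z^k)=O(1/K)$. They also argue that the drift should be fitted by a smooth function approximator. Their straightening theorem, however, concerns exact conditional expectations, which may be arbitrarily rough. This leaves the following question.

**The Smooth Straightening Problem.** *Given a bound on the Lipschitz constant of the drift, how straight can a flow be while still transporting $\pi_0$ to $\pi_1$?*

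Later work has studied when reflow is exactly straight [2, 3] and what its limits are [4, 5]. It is also known that a Lipschitz one-step generator must leave mass between separated modes [6, 7, 8]. These results do not give the best attainable $S$. A flow that bends briefly can clear the mass between the modes, and the bounds for generators say nothing about targets that have a Lipschitz generator.

### Contribution

We solve the problem in the worst case over targets in the unit ball, with Gaussian source and the Lipschitz condition (1) below. In fixed dimension the answer is $L^{-2}$, up to constants. For $L^2\ge Cd\log L$ we also find the dependence on dimension, up to a factor $\log L$. The upper bounds hold for every target in the ball, with no density or smoothness assumption.

The lower bounds apply to all flows in the class, however they were trained. For separated modes, the lower bound follows by a short reduction to Gaussian isoperimetry. For smooth arcs that argument gives nothing, and we instead bound the cost of steering trajectories around one another.

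## 2 Method

Section 2.1 introduces the setting and the construction. Section 2.2 summarizes the results.

### 2.1 Overview

**Regular flows.** Throughout, $\pi_0=\mathcal N(0,I_d)$ and $\pi_1$ is supported in the closed unit ball. We consider Borel drifts with $v(0,\cdot)$ locally bounded on $[0,1)$. We require $\mathbb E\int_0^1\|\dot Z_t\|^2\mathrm dt<\infty$, so that $Z_1$ exists as a limit. A flow is *$L$-regular* if

$$\operatorname{Lip}v(\cdot,t)\le L\,(1-t)^{-3}\qquad\text{for all }t<1. \tag{1}$$

Some blow-up at $t=1$ is needed to reach a singular target exactly. With the exponent $3$, the rectified flow of the independent coupling is $1$-regular for every target and every dimension (Section 3.1). So $L$ measures the extra roughness spent on straightening. Proposition 3.8 removes the weight in fixed dimension.

Write $W(\boldsymbol Z)=W_2^2(\operatorname{Law}(Z_1),\pi_1)$ and define

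$$\mathcal E_d(L)=\sup_{\pi_1}\ \inf_{\boldsymbol Z\ L\text{-regular}}\big(S(\boldsymbol Z)+W(\boldsymbol Z)\big).$$

Let $\mathcal E_d^0(L)$ be the same quantity with the infimum restricted to flows with $S=0$.

**Why bending helps.** For intuition, take two atoms at $\pm1$ on the line. A straight $L$-regular flow leaves mass of order $1/L$ between them. A curved flow can separate these particles exponentially fast and then send them to the atoms. Their velocity is wrong only for a time of order $1/L$, so the cost falls to $1/L^2$.

**Blurring the optimal coupling.** A general target can have gaps at all scales. The following construction handles them together.

> **Construction.**
> 1. Let $T$ be the optimal map from $\pi_0$ to $\pi_1$ for the quadratic cost.
> 2. Draw standard Gaussians $X_0$ and $Y$, coupled so that they differ by noise of scale $\sigma$.
> 3. Return the rectified flow of $(X_0,T(Y))$.

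The blur gives the drift a Lipschitz constant of about $1/\sigma$. By symmetry it raises the transport cost by only about $\sigma^2$, and this excess cost bounds $S$. Noise with exponential tails gives the exact rate in $L$. Gaussian noise, with a cutoff of the drift, gives the dependence on $d$.

### 2.2 Main Results and Properties

**The inverse-square law.** [Corollary 3.11] *There are absolute constants $c,C>0$ such that, if $L\ge5$ and $L^2\ge Cd\log L$, then*

$$\frac{c\sqrt d}{L^2}\le\mathcal E_d(L)\le\frac{\min\{C_d,\ C\sqrt d\log L\}}{L^2},
\qquad
\frac{c\sqrt d}{L}\le\mathcal E^0_d(L)\le\frac{12\sqrt d}{L}.$$

*Here $C_d$ depends only on $d$, and the bound $C_d/L^2$ is achieved with $W=0$.*

**Smooth arcs are almost as hard.** [Theorem 3.5] *For each $d\ge2$ there is a smooth embedded arc such that, with its normalized arclength as target, every $L$-regular flow with $L\ge2$ has $S+W\ge c_d(L\log L)^{-2}$.*

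This target has an exact, smooth, Lipschitz one-step generator. The difficulty comes from asking for a nearly straight ODE.

**Consequence for reflow.** Suppose a sequence of $L_k$-regular flows, exact or trained, achieves $S+W=O(1/k)$. Then $L_k=\Omega(\sqrt k)$ for the separated targets of Theorem 3.3, and $L_k=\Omega(\sqrt k/\log k)$ for the arc. Conversely, in fixed dimension, every target in the ball admits flows with $W=0$, $S=O(1/k)$ and $L_k=O(\sqrt k)$.

## 3 Theoretical Analysis

The analysis is organized as follows.

- [Section 3.1] The excess cost of a coupling bounds the straightness defect of its rectified flow.
- [Section 3.2] Separated modes force $S+W\gtrsim L^{-2}$.
- [Section 3.3] A smooth arc forces $S+W\gtrsim(L\log L)^{-2}$.
- [Section 3.4] Exponential blurring attains $L^{-2}$.
- [Section 3.5] Gaussian blurring attains the dependence on $d$, up to a factor $\log L$.

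Constants $c,C$ may change from line to line and are absolute unless stated otherwise.

### 3.1 Excess Cost and Straightness

Let $\phi$ be the density of $\pi_0$ and $\Phi$ the standard normal distribution function. We use four classical facts.

**(F1)** By Brenier's theorem [9], the optimal map from $\pi_0$ to $\pi_1$ is a Borel selection $T$ of the subdifferential of a convex $1$-Lipschitz function. Thus $\|T\|\le1$, and $T$ is monotone: $\langle T(x)-T(y),x-y\rangle\ge0$. The maximum of $\mathbb E\langle X_0,X_1\rangle$ over couplings is

$$\omega:=\int\langle y,T(y)\rangle\,\pi_0(\mathrm dy)\in[0,\sqrt d].$$

**(F2)** For $r>0$ let $F_r(y)=y+rT(y)$. The proximal map $P_r$ is $1$-Lipschitz on $\mathbb R^d$ and satisfies $P_r\circ F_r=\mathrm{id}$. The Yosida approximation $T_r=(\mathrm{id}-P_r)/r$ is monotone, $1/r$-Lipschitz and bounded by $1$, and $T_r\circ F_r=T$ [10]. Since $F_r^{-1}(A)\subset P_r(A)$ and $P_r$ does not increase volume,

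$$\int h(F_r(y))\,\mathrm dy\le\int h(y)\,\mathrm dy\qquad\text{for Borel }h\ge0. \tag{2}$$

Also, if $Q$ is continuous and $Q-\sigma\,\mathrm{id}$ is monotone for some $\sigma>0$, then $Q$ is a bijection of $\mathbb R^d$ with $1/\sigma$-Lipschitz inverse [10].

**(F3)** The closed $r$-neighbourhood of a set of Gaussian measure $p$ has measure at least $\Phi(\Phi^{-1}(p)+r)$. A $1$-Lipschitz function deviates from its Gaussian mean by more than $r$ with probability at most $2e^{-r^2/2}$ [11].

**(F4)** For a nonnegative cost $\mathsf c\in L^1(\pi_0\otimes\pi_0)$, the functional $\int\mathsf c\,\mathrm d\pi+\mathrm{KL}(\pi\,\|\,\pi_0\otimes\pi_0)$ has a unique minimizer among couplings of $\pi_0$ with itself. Its density is $e^{f(x)+g(y)-\mathsf c(x,y)}$ for some finite measurable $f,g$ [12].

It is convenient to use the time $\lambda=t/(1-t)$. To a field $u_\lambda$ with $\|u_\lambda\|\le1$ associate the drift

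$$v(x,t)=\frac{u_\lambda(x/(1-t))-x}{1-t}. \tag{3}$$

Then $z_\lambda=Z_t/(1-t)$ solves $\mathrm dz_\lambda/\mathrm d\lambda=u_\lambda(z_\lambda)$, and $\operatorname{Lip}v(\cdot,t)\le(1+\lambda)^2\operatorname{Lip}u_\lambda+1+\lambda$. In particular,

$$\operatorname{Lip}u_\lambda\le A(1+\lambda)\ \text{ for all }\lambda\quad\Longrightarrow\quad\text{(1) holds with }L=A+1. \tag{4}$$

The *rectified flow* of a coupling $(X_0,X_1)$ has drift $\mathbb E[X_1-X_0\mid X_t=x]$, where $X_t=(1-t)X_0+tX_1$. This is (3) with

$$u_\lambda(z)=\mathbb E[X_1\mid X_0+\lambda X_1=z].$$

For the independent coupling, $\nabla u_\lambda(z)=\lambda\operatorname{Cov}(X_1\mid z)$. Hence $\operatorname{Lip}u_\lambda\le\lambda$, and (1) holds with $L=1$.

**Lemma 3.1.** *Let $(X_0,X_1)$ couple $\pi_0$ and $\pi_1$. Suppose its field $u_\lambda$ is locally Lipschitz, locally uniformly in $\lambda$. Then its rectified flow satisfies $\operatorname{Law}(Z_t)=\operatorname{Law}(X_t)$ for $t\in[0,1]$ and $\mathbb E\|\dot Z_t\|^2\le4d$. Moreover,*

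$$S(\boldsymbol Z)\le2\big(\omega-\mathbb E\langle X_0,X_1\rangle\big).$$

*Proof.* The drift is locally bounded, and the ODE has unique solutions on $[0,1)$. Under these conditions Theorem 3.3 of [1] gives equality of the marginals for $t<1$. Jensen's inequality then gives $\mathbb E\|\dot Z_t\|^2\le\mathbb E\|X_1-X_0\|^2\le4d$. So $Z_1$ exists and has law $\pi_1$. Finally,

$$S(\boldsymbol Z)=\int_0^1\mathbb E\|\dot Z_t\|^2\mathrm dt-\mathbb E\|Z_1-Z_0\|^2\le\mathbb E\|X_1-X_0\|^2-W_2^2(\pi_0,\pi_1),$$

and the right side equals $2(\omega-\mathbb E\langle X_0,X_1\rangle)$. ∎

### 3.2 The Cost of Separating Modes

Let $\Psi_t$ be the flow map of an $L$-regular flow, with $L\ge1$. Define

$$f(x,y)=\int_0^1\|\dot\Psi_t(x)-(y-x)\|^2\,\mathrm dt\in[0,\infty].$$

Then $S=\mathbb Ef(Z_0,Z_1)$. Whenever the path from $x$ has finite energy, orthogonality and the Cauchy–Schwarz inequality give

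$$f(x,y)=f(x,\Psi_1(x))+\|\Psi_1(x)-y\|^2,\qquad\|\Psi_t(x)-(1-t)x-ty\|^2\le t\,f(x,y). \tag{5}$$

A nearly straight path reveals its endpoint early, before the flow has had time to expand much.

**Lemma 3.2.** *Let $\tau=1/(8L)$ and $G(x)=x+(\Psi_\tau(x)-x)/\tau$. Then $G$ is $15L$-Lipschitz, and*

$$\|G(x)-y\|^2\le8L\,f(x,y),\qquad W_2^2(G_\#\pi_0,\pi_1)\le16LS+2W.$$

*Proof.* The drift is $8L$-Lipschitz on $[0,\tau]$. Grönwall's inequality gives $\operatorname{Lip}(\Psi_\tau-\mathrm{id})\le e-1$, so $\operatorname{Lip}G\le1+8(e-1)L\le15L$. The first inequality is (5) at time $\tau$. The second follows by taking $y=\Psi_1(x)$ and using the triangle inequality for $W_2$. ∎

**Theorem 3.3.** *Let $\pi_1$ be uniform on $N\ge2$ points with pairwise distances at least $1/2$. Every $L$-regular flow with $L\ge1$ satisfies*

$$L\,S(\boldsymbol Z)+W(\boldsymbol Z)\ge c\min\{1,\sqrt{\log N}/L\}.$$

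*Proof.* We apply the isoperimetric argument of [6, 7, 8] to $G$. Couple $G(Z_0)$ optimally with $X_1\sim\pi_1$, and let $\beta$ be the probability of the event $\|G(Z_0)-X_1\|>1/16$. Then $\beta\le256\,W_2^2(G_\#\pi_0,\pi_1)$. By Lemma 3.2 it suffices to bound $\beta$ below, and we may assume $\beta\le1/16$.

Let $y_1,\dots,y_N$ be the atoms, and set

$$p_i=\pi_0(\|G-y_i\|\le1/16),\qquad p_i'=\pi_0(\|G-y_i\|\le1/8).$$

Separation gives $\sum_i(p_i'-p_i)\le\beta$ and $\sum_i|p_i-1/N|\le2\beta$. So at least $N/2$ indices satisfy $|p_i-1/N|\le1/(4N)$.

For such an index, (F3) gives $p_i'\ge\Phi(\Phi^{-1}(p_i)+1/(240L))$. We have $\Phi'(\Phi^{-1}(p))\ge cp\sqrt{\log(1/p)}$ on $(0,3/4]$. On $[3/(4N),3/(2N)]$ this is at least $c\sqrt{\log N}/N$. Therefore

$$p_i'-p_i\ge\frac cN\min\{1,\sqrt{\log N}/L\}.$$

Summing over these indices proves the claim. ∎

For exactly straight flows, the Yosida approximation gives the corresponding upper bound.

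**Proposition 3.4.** *For every target in the unit ball and every $L\ge2$, some $L$-regular flow has $S=0$ and $W\le12\sqrt d/L$.*

*Proof.* Let $r=2/L$ and $Z_t=(1-t)Z_0+tT_r(Z_0)$. Its field is $u_\lambda=T_r\circ(\mathrm{id}+\lambda T_r)^{-1}$, which is $1/r$-Lipschitz by (F2). By (4), the flow is $L$-regular.

For a Borel set $A$, inequality (2) gives

$$(F_r)_\#\pi_0(A)-\pi_0(A)\le\int\big(\phi(y)-\phi(F_r(y))\big)_+\mathrm dy\le\int\Big(r\|y\|+\frac{r^2}2\Big)\phi(y)\,\mathrm dy\le r\sqrt d+\frac{r^2}2.$$

The map $T_r$ sends these two measures to $\pi_1$ and $\operatorname{Law}(Z_1)$. On the unit ball, $W_2^2$ is at most four times the total variation distance. Hence $W\le4r\sqrt d+2r^2\le12\sqrt d/L$. ∎

### 3.3 The Cost of Avoiding Crossings

**Definition.** Let $\gamma:[0,b]\to\mathbb R^d$ be a smooth embedded unit-speed arc in the unit ball. We say that it *turns in all directions* if there are disjoint nondegenerate closed intervals $J_1<\dots<J_m$ such that $\gamma'$ equals a constant $e_i$ on $J_i$, and the nonnegative combinations of $e_1,\dots,e_m$ fill $\mathbb R^d$.

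Such arcs exist for every $d\ge2$. Walk along the edges of a cube, first in the $d$ positive coordinate directions and then, in the same order, in the $d$ negative ones. Stop halfway along the last edge, round the corners, and rescale.

**Theorem 3.5.** *Let $\pi_1$ be normalized arclength on an arc $\gamma$ that turns in all directions. There is $c_\gamma>0$ such that every $L$-regular flow with $L\ge2$ satisfies*

$$S(\boldsymbol Z)+W(\boldsymbol Z)\ge\frac{c_\gamma}{(L\log L)^2}.$$

For any unit vector $e$, the smooth Lipschitz map $x\mapsto\gamma(b\,\Phi(\langle x,e\rangle))$ sends $\pi_0$ to $\pi_1$. Some assumption on turning is needed. If instead $\langle\gamma',e\rangle>0$ everywhere, then along the straight paths of this map $\langle x,e\rangle$ is a $1$-Lipschitz function of $\langle z_\lambda,e\rangle$. They then form a $(b+1)$-regular flow with $S=W=0$.

The proof rests on a two-particle estimate.

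**Lemma 3.6.** *Let $M\ge1$ and $L\ge2(1+M)$. Suppose $x'=x-re$ and $y'=y+\Delta e$, where $e$ is a unit vector and $0<r\le M\Delta$. Then every $L$-regular flow satisfies*

$$\Delta^3\le C_M\,L^2\,(r+\Delta/L)\,\big(f(x,y)+f(x',y')\big),$$

*where $C_M$ depends only on $M$.*

*Proof.* The straight paths from $x$ to $y$ and from $x'$ to $y'$ meet at time $t=r/(r+\Delta)\le M/(1+M)$. At time $t'=t+1/L$ they are $(r+\Delta)/L$ apart. Put $\eta=\sqrt{t'}\,\big(\sqrt{f(x,y)}+\sqrt{f(x',y')}\big)$. By (5),

$$\|\Psi_t(x)-\Psi_t(x')\|\le\eta,\qquad\|\Psi_{t'}(x)-\Psi_{t'}(x')\|\ge\Delta/L-\eta .$$

On $[t,t']$ the drift is $8(1+M)^3L$-Lipschitz, so distances grow by at most the factor $e^{8(1+M)^3}$. Thus $\Delta/L\le C_M\eta$. Square this and use $t'\le r/\Delta+1/L$. ∎

*Proof of Theorem 3.5.* Constants in this proof depend on $\gamma$. The class of flows grows with $L$, so we may assume that $L$ is large. Put $\varepsilon=S+W$. We may also assume that $L^2\varepsilon$ is below a small constant, since otherwise there is nothing to prove.

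Let $y(x)$ be a point of the arc nearest to $\Psi_1(x)$, and write $f(x)=f(x,y(x))$. Set $f(x)=\infty$ if the path from $x$ has infinite energy. By (5), $\int f\,\mathrm d\pi_0\le\varepsilon$.

Extend $\gamma^{-1}$ to a Lipschitz function $H:\mathbb R^d\to\mathbb R$, and set $h=H\circ G$. By Lemma 3.2, $h$ is $\Lambda$-Lipschitz with $\Lambda=CL$, and

$$|h(x)-H(y(x))|\le C\sqrt{Lf(x)},\qquad W_2(h_\#\pi_0,\mathrm{Unif}[0,b])\le C\sqrt{L\varepsilon}. \tag{6}$$

Let $[\alpha_i,\beta_i]$ be the middle third of $J_i$, and let $\delta=\min_i(\beta_i-\alpha_i)$.

*Step 1: find a polygon of small cost.* By (6), for a suitable constant $R$ the sets

$$A=\{\|x\|\le R:h(x)<\alpha_1\},\qquad B=\{\|x\|\le R:h(x)>\beta_m\}$$

have Lebesgue measure at least $c$. Since $\int|A\cap(B-w)|\,\mathrm dw=|A||B|$, some $w$ with $\|w\|\le2R$ has $|A\cap(B-w)|\ge c$. Write $w=-\sum_il_ie_i$ with $0\le l_i\le R'$, where $R'$ is a constant.

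For $x\in A\cap(B-w)$ consider the polygon with vertices $x_0=x$ and $x_i=x_{i-1}-l_ie_i$. These polygons are translates of each other. They lie in a fixed ball, on which $\phi$ is bounded below. By Fubini's theorem, the line integral of $f$ along one of them is at most $C\varepsilon$. Fix that polygon.

*Step 2: find a reversed segment.* Let $i\ge1$ be the first index with $h(x_i)\ge\beta_i$. It exists because $x_m\in B$. Then $h(x_{i-1})<\alpha_i$. So the $i$-th edge contains a segment

$$p(r)=p(0)-re_i,\qquad0\le r\le\ell\le R',$$

along which $h$ starts at $\alpha_i$, ends at $\beta_i$, and stays in $[\alpha_i,\beta_i]$. In particular $\ell\ge\delta/\Lambda$.

*Step 3: choose a chain of points.* Let $n$ be the least integer with $2^{-n}\ell\le\delta/(8\Lambda)$. Then $3\le n\le C\log L$. Cut $[0,\ell]$ at the points $2^{-k}\ell$ and $(1-2^{-k})\ell$ for $1\le k\le n$. This gives consecutive intervals $I_1,\dots,I_{2n}$. Each has length at least $\delta/(16\Lambda)$, and neighbouring lengths differ by a factor of at most two.

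Let $a_j=\int_{I_j}f(p(r))\,\mathrm dr$, so that $\sum_ja_j\le C\varepsilon$. Choose $r_j$ in the interior of $I_j$ such that $p_j=p(r_j)$ satisfies $f(p_j)\le a_j/|I_j|$.

Then $Lf(p_j)\le CL^2\varepsilon$, which is small. By (6), the number $s_j=H(y(p_j))$ lies within $\delta/8$ of $h(p_j)$. Hence $s_j\in J_i$, and

$$y(p_{j+1})-y(p_j)=(s_{j+1}-s_j)\,e_i .$$

The first and last intervals have length at most $\delta/(8\Lambda)$, so $s_{2n}-s_1\ge\delta/2$.

*Step 4: sum the crossing costs.* Take $M=\max\{1,4R'/\delta\}$. We claim that for each $j$,

$$s_{j+1}-s_j\le\frac{r_{j+1}-r_j}M+C\big(L^2(a_j+a_{j+1})\big)^{1/3}.$$

This is clear if the left side is at most the first term. Otherwise Lemma 3.6 applies with $\Delta=s_{j+1}-s_j\le2$ and $r=r_{j+1}-r_j$. The claim follows because $r+\Delta/L\le C\min\{|I_j|,|I_{j+1}|\}$.

Sum over $j$ and apply Hölder's inequality:

$$\delta/2\le\delta/4+Cn^{2/3}(L^2\varepsilon)^{1/3}.$$

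Therefore $\varepsilon\ge c/(Ln)^2\ge c/(L\log L)^2$. ∎

### 3.4 Attaining the Inverse-Square Rate

**Theorem 3.7.** *For every target in the unit ball and every $L\ge5$, there is a coupling whose rectified flow is $L$-regular and has $W=0$ and $S\le C_d/L^2$.*

*Proof.* Let $\sigma=5/L\le1$. Let $(X_0,Y)$ have the law given by (F4) for the cost $\|x-y\|/\sigma$, and set $X_1=T(Y)$. By uniqueness this law is symmetric. Its density with respect to $\pi_0\otimes\pi_0$ can therefore be written as

$$k(x,y)=a(x)a(y)e^{-\|x-y\|/\sigma},\qquad\frac1{a(x)}=\int a(y)e^{-\|x-y\|/\sigma}\phi(y)\,\mathrm dy .$$

We use the second identity to define $a$ everywhere. It shows that $\log a$ is $1/\sigma$-Lipschitz.

*Regularity.* Given $X_0+\lambda X_1=z$, the density of $Y$ is proportional to

$$\phi(y)\,k(z-\lambda T(y),y)\,\exp\big(\lambda\langle z,T(y)\rangle-\lambda^2\|T(y)\|^2/2\big).$$

For each $y$, the logarithm of this expression is $B$-Lipschitz in $z$, with $B=\lambda+2/\sigma$. The ratio of the normalized densities at $z$ and $z'$ thus lies between $e^{\pm2B\|z-z'\|}$. Hence $\|u_\lambda(z)-u_\lambda(z')\|\le e^{2B\|z-z'\|}-1$. Subdividing segments gives

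$$\operatorname{Lip}u_\lambda\le2B\le(4/\sigma)(1+\lambda).$$

By (4) and Lemma 3.1, the flow is $L$-regular and $W=0$.

*Straightness.* Use the Lipschitz bound on $\log a$, and then average the integrand over $\pm h$:

$$\frac1{a(x)}\ge a(x)\int e^{-2\|h\|/\sigma}\phi(x+h)\,\mathrm dh\ge a(x)\phi(x)\int e^{-2\|h\|/\sigma-\|h\|^2/2}\,\mathrm dh .$$

So $a(x)^2\phi(x)\le C_d\sigma^{-d}$. Since $\phi$ is log-concave, the Lebesgue density of $(X_0,Y)$ is at most

$$C_d\,\sigma^{-d}\,\phi\big(\tfrac{x+y}2\big)\,e^{-\|x-y\|/\sigma}. \tag{7}$$

Lemma 3.1 and symmetry give

$$S\le2\,\mathbb E\langle Y-X_0,T(Y)\rangle=\mathbb E\langle Y-X_0,\,T(Y)-T(X_0)\rangle .$$

The last integrand is nonnegative, so we may replace the density by (7). For each fixed difference $h=y-x$,

$$\begin{aligned}
\int\phi(x)\,\big\langle h,T(x+\tfrac h2)-T(x-\tfrac h2)\big\rangle\,\mathrm dx
&=\int\langle h,T(x)\rangle\big(\phi(x-\tfrac h2)-\phi(x+\tfrac h2)\big)\,\mathrm dx\\
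&\le\|h\|^2.
\end{aligned}$$

Here we used that each unit directional derivative of $\phi$ has $L^1$ norm less than $1$. Therefore

$$S\le C_d\sigma^{-d}\int\|h\|^2e^{-\|h\|/\sigma}\,\mathrm dh\le C_d\sigma^2.\qquad∎$$

The weight in (1) can be removed if a small error in the output is allowed.

**Proposition 3.8.** *For every target in the unit ball and every $L\ge40$, there is a flow whose drift is $L$-Lipschitz at all times and which has $S+W\le C_d/L^2$.*

*Proof.* Let $\boldsymbol Z$ be the flow in the preceding proof, now with $\sigma=40/L$. Its drift is $L$-Lipschitz on $[0,1/2]$. Choose $t_0\in[1/4,1/2]$ with

$$\mathbb E\|\dot Z_{t_0}-(Z_1-Z_0)\|^2\le4S(\boldsymbol Z),$$

and put $\lambda_0=t_0/(1-t_0)\ge1/3$. Define $Q(x)=T_{\lambda_0}(x/(1-t_0))+\sigma x$. Let $\tilde{\boldsymbol Z}$ follow $\boldsymbol Z$ until $t_0$, and then move at constant velocity to $Q(Z_{t_0})$.

The map $Q$ is $5$-Lipschitz. By (F2), the maps $(1-r)\,\mathrm{id}+rQ$ with $r\in[0,1]$ have $1/\sigma$-Lipschitz inverses. So after $t_0$ the paths solve an ODE with $12/\sigma$-Lipschitz drift.

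By (3), $Z_1-u_{\lambda_0}(z_{\lambda_0})=\int_{t_0}^1(\dot Z_t-\dot Z_{t_0})\,\mathrm dt$, which has mean square at most $10S(\boldsymbol Z)$. Next, $T(Y)=T_{\lambda_0}(Y+\lambda_0X_1)$. Jensen's inequality and (7) therefore give

$$\mathbb E\|u_{\lambda_0}(z_{\lambda_0})-T_{\lambda_0}(z_{\lambda_0})\|^2\le9\,\mathbb E\|X_0-Y\|^2\le C_d\sigma^2 .$$

Together these bounds give $W(\tilde{\boldsymbol Z})\le\mathbb E\|\tilde Z_1-Z_1\|^2\le C_d\sigma^2$.

On $[t_0,1]$ the new velocity is the time average of the old one plus $(\tilde Z_1-Z_1)/(1-t_0)$. Hence

$$S(\tilde{\boldsymbol Z})\le\mathbb E\int_0^1\|\dot{\tilde Z}_t-(Z_1-Z_0)\|^2\mathrm dt\le2S(\boldsymbol Z)+4\,\mathbb E\|\tilde Z_1-Z_1\|^2\le C_d\sigma^2.\qquad∎$$

### 3.5 Dependence on the Dimension

The constant $C_d$ obtained above is exponential in $d$. Gaussian noise avoids this. Fix $\sigma\le1/(2\sqrt d)$, let $\rho=\sqrt{1-\sigma^2}$, and take

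$$Y=\rho X_0+\sigma\xi,\qquad X_1=T(Y),$$

where $\xi\sim\pi_0$ is independent of $X_0$. The joint density of $(Y,X_0+\lambda X_1)$ at $(y,z)$ is $\phi(z)g_\lambda(y,z)$, where

$$g_\lambda(y,z)=e^{\lambda\langle z,T(y)\rangle-\lambda^2\|T(y)\|^2/2}\,\sigma^{-d}\phi(\zeta),\qquad\zeta=\frac{F_{\rho\lambda}(y)-\rho z}{\sigma}.$$

Thus $q_\lambda(z)=\int g_\lambda(y,z)\,\mathrm dy$ is the density of $X_0+\lambda X_1$ with respect to $\pi_0$, and $q_0=1$. Because $T$ is bounded, $q$ and $u$ are smooth in $(\lambda,z)$. Define

$$K_\lambda(z)=1+\lambda^2+\lambda\|z\|-\log q_\lambda(z).$$

The following bounds have no explicit dependence on $d$.

**Lemma 3.9.** *We have $K_\lambda\ge1+\lambda^2$, the function $\sqrt{K_\lambda}$ is $2/\sigma$-Lipschitz, and*

$$\|\nabla u_\lambda\|_{\mathrm{op}}\le\lambda+\min\Big\{\frac{\sqrt{6K_\lambda}}{\sigma},\ \frac{6K_\lambda}{\lambda}\Big\}.$$

*Proof.* Fix $\lambda$ and $z$, and write $K=K_\lambda(z)$. By (2), every Borel $h\ge0$ satisfies

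$$\int h(\zeta)\,g_\lambda(y,z)\,\mathrm dy\le e^{\lambda\|z\|}\int h\,\mathrm d\pi_0 .$$

Taking $h=1$ gives $K\ge1+\lambda^2$. The same inequality shows that the conditional law of $\zeta$ given $z$ is at most $e^K\pi_0$. If $h$ is $1$-Lipschitz with Gaussian mean $\bar h$, then (F3) yields

$$\mathbb E[(h(\zeta)-\bar h)^2\mid z]\le\int_0^\infty\min\{1,2e^{K-s/2}\}\,\mathrm ds=2K+2\log2+2\le6K. \tag{8}$$

We have $\nabla_z\log g_\lambda=\lambda T(y)+\rho\zeta/\sigma$. Applying (8) to linear functions gives $\|\nabla\log q_\lambda\|\le\lambda+\sqrt{6K}/\sigma$. So, almost everywhere,

$$\|\nabla\sqrt{K_\lambda}\|\le\frac{\lambda}{\sqrt K}+\frac{\sqrt6}{2\sigma}\le\frac2\sigma .$$

For unit vectors $e,e'$, differentiation under the integral gives

$$\langle e,\partial_{e'}u_\lambda(z)\rangle=\operatorname{Cov}\Big(\langle e,X_1\rangle,\ \lambda\langle e',X_1\rangle+\frac\rho\sigma\langle e',\zeta\rangle\ \Big|\ z\Big).$$

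By (8), $\operatorname{Var}(\langle e',\zeta\rangle\mid z)\le6K$. For $\lambda>0$, the variable $X_1=T_{\rho\lambda}(\rho z+\sigma\zeta)$ is a $\sigma/(\rho\lambda)$-Lipschitz function of $\zeta$. Using (8) again,

$$\operatorname{Var}(\langle e,X_1\rangle\mid z)\le\min\{1,\ 6K\sigma^2/(\rho\lambda)^2\}.$$

At $\lambda=0$ we use only the bound $1$. The Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 3.10.** *Suppose $L\ge2$ and $L^2\ge Cd\log L$. For every target in the unit ball, some $L$-regular flow satisfies*

$$S+W\le C\,(1+\omega)\,\frac{\log L}{L^2}.$$

*Proof.* Let $\boldsymbol Z$ be the rectified flow of the coupling above. Since $\mathbb E[X_0\mid Y]=\rho Y$, Lemma 3.1 gives $W(\boldsymbol Z)=0$ and

$$S(\boldsymbol Z)\le2(1-\rho)\omega\le2\sigma^2\omega .$$

We modify the drift in a region that the flow rarely visits.

*Step 1: cut off the drift.* Put $\ell=20\log(1/\sigma)$ and define

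$$K^*_\lambda=1+\ell+2\lambda^2+2\lambda/\sigma,\qquad\chi_\lambda=\min\Big\{1,\big(1+\sqrt{K^*_\lambda}-\sqrt{K_\lambda}\big)_+\Big\}.$$

Where $\chi_\lambda>0$ we have $K_\lambda\le4K_\lambda^*$. Use the first bound in Lemma 3.9 if $2\lambda^2+2\lambda/\sigma\le1+\ell$, and the second otherwise. This gives

$$\|\nabla u_\lambda\|_{\mathrm{op}}\le C(\lambda+\sqrt\ell/\sigma)\qquad\text{on }\{\chi_\lambda>0\}. \tag{9}$$

The function $\chi_\lambda$ is $2/\sigma$-Lipschitz and $\|u_\lambda\|\le1$. Hence $\chi_\lambda u_\lambda$ is globally $C(\lambda+\sqrt\ell/\sigma)$-Lipschitz.

Let $\tilde{\boldsymbol Z}$ start at $Z_0$, follow the drift (3) of $\chi_\lambda u_\lambda$ until time $1-\sigma^4$, and stay still afterwards. By (4), it is $C\sqrt\ell/\sigma$-regular.

*Step 2: the cutoff is rarely used.* We have $\chi_\lambda(z)=1$ whenever $\|z\|\le2/\sigma+\lambda$ and $q_\lambda(z)\ge e^{-\ell}$. Also $\|z_\lambda\|\le\|Z_0\|+\lambda$. So the two flows agree until time $1-\sigma^4$, unless one of two events occurs:

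- $E_1$: $\|Z_0\|>2/\sigma$.
- $E_2$: $\|Z_0\|\le2/\sigma$, and $\log q_\lambda(z_\lambda)$ reaches $-\ell$ for some $\lambda\le\sigma^{-4}$.

By (F3), $\mathbb P(E_1)\le2e^{-1/(2\sigma^2)}\le C\sigma^{10}$.

For $E_2$, the continuity equation for the density $q_\lambda\phi$ gives

$$\frac{\mathrm d}{\mathrm d\lambda}\log q_\lambda(z_\lambda)=\langle z_\lambda,u_\lambda(z_\lambda)\rangle-\operatorname{div}u_\lambda(z_\lambda).$$

Suppose $\|Z_0\|\le2/\sigma$, $\lambda\le\sigma^{-4}$ and $\log q_\lambda(z_\lambda)\ge-\ell$. By (9) and $d\le\sigma^{-2}$, this derivative has absolute value at most $C\sigma^{-6}$. On $E_2$, the function $\log q_\lambda(z_\lambda)$ starts at $0$ and crosses $[-\ell,1-\ell]$. It therefore spends $\lambda$-time at least $c\sigma^6$ in that interval.

On the other hand, $z_\lambda$ has law $q_\lambda\pi_0$. For each $\lambda$ this gives

$$\mathbb P\big(q_\lambda(z_\lambda)\le e^{1-\ell}\big)\le e^{1-\ell}=e\sigma^{20}.$$

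The expected time spent in the interval up to $\lambda=\sigma^{-4}$ is thus at most $e\sigma^{16}$. Markov's inequality yields $\mathbb P(E_2)\le C\sigma^{10}$.

*Step 3: compare the flows.* Both fields are bounded by $1$. So for $t\le1-\sigma^4$ we have $\|\tilde Z_t-Z_t\|\le2$, and by (3) the velocities differ by at most $4\sigma^{-4}$. Using Lemma 3.1 on the remaining time interval,

$$D^2:=\mathbb E\int_0^1\|\dot{\tilde Z}_t-\dot Z_t\|^2\mathrm dt\le16\sigma^{-8}\,\mathbb P(E_1\cup E_2)+4d\sigma^4\le C\sigma^2 .$$

We have $W(\tilde{\boldsymbol Z})\le D^2$ and $\sqrt{S(\tilde{\boldsymbol Z})}\le\sqrt{S(\boldsymbol Z)}+D$. Hence $S(\tilde{\boldsymbol Z})+W(\tilde{\boldsymbol Z})\le C\sigma^2(1+\omega)$.

Finally take $\sigma=C_1\sqrt{\log L}/L$. For a large absolute constant $C_1$, the flow is $L$-regular. The assumption on $L$ ensures that $\sigma\le1/(2\sqrt d)$. ∎

For a target with $N$ atoms, $\omega\le\sqrt{2\log N}$. So, in the range of Theorem 3.10, that theorem and Theorem 3.3 match up to $\log L$ for each uniform $1/2$-separated target.

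**Corollary 3.11.** *If $L\ge5$ and $L^2\ge Cd\log L$, then*

$$c\sqrt d\le L^2\,\mathcal E_d(L)\le\min\{C_d,\ C\sqrt d\log L\},\qquad c\sqrt d\le L\,\mathcal E^0_d(L)\le12\sqrt d .$$

*For fixed $d$, the worst-case order of $S+W$ remains $L^{-2}$ if (1) is replaced by $\operatorname{Lip}v(\cdot,t)\le L$.*

*Proof.* By comparing volumes, a maximal $1/2$-separated subset of the unit ball has at least $2^d$ points. Theorem 3.3 then gives $LS+W\ge c\sqrt d/L$, which implies all the lower bounds. The upper bounds are Theorems 3.7 and 3.10 and Propositions 3.4 and 3.8. ∎

## 4 Related Works and Discussion

**Straightness of rectified flow.** Bansal et al. [2] give conditions under which two rectifications are exactly straight. Pham et al. [3] find sharp thresholds for this in log-concave and Gaussian mixture models. Hertrich et al. [4] and Chambolle and Hertrich [5] study fixed points and limit points. These works analyze particular iterations, whereas our lower bounds range over all regular flows. Tsimpos et al. [13] prove obstructions to exact straightness for multimodal targets and processes with independent endpoints. We allow approximate straightness and place no condition on the training coupling.

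**Limits of one-step maps.** The results closest to our lower bounds concern maps.

- *Separated modes.* Tanielian et al. [6], Salmona et al. [7] and Issenhuth et al. [8] use Gaussian isoperimetry to bound the mass that a Lipschitz generator leaves between modes. Theorem 3.3 adapts their argument, and its case $S=0$ is essentially theirs. Lemma 3.2 extends it to curved flows. The qualitative obstruction for one-step flow models is also noted in [14].
- *Connected targets.* Optimal maps onto nonconvex connected domains can be discontinuous [15, 16]. That is a statement about one coupling. Theorem 3.5 covers all nearly straight regular flows, with an exponent that is optimal and independent of $d$.

**Ideas used in the proofs.** Lemma 3.1 follows from the cost identity behind the straightening theorem of [1]. Pooladian et al. [17] use nearly optimal couplings to obtain nearly straight flows. Adding Gaussian noise to make a coupling rectifiable is proposed in [1], and a marginal-preserving version appears in [4]. Using a log-Lipschitz kernel to stabilize conditional laws is an idea from differential privacy [18]. The dyadic chain in Section 3.3 follows the usual treatment of pointwise Sobolev inequalities [19]. To our knowledge, the universal $L^{-2}$ upper bound, its dependence on dimension, and the quantitative lower bound for arcs are new.

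**What remains open.** Our constructions start from the optimal map, so they establish existence and do not give a training algorithm. We do not know whether reflow within a Lipschitz class reaches the optimal rate. The bounds in Corollary 3.11 differ by a factor $\log L$ when $d$ grows, and they do not cover $L^2<Cd\log L$. For the arc, a factor $\log^2L$ separates the upper and lower bounds, and our proof needs the straight pieces.

## References

[1] X. Liu, C. Gong, Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. arXiv:2209.03003.

[2] V. Bansal, S. Roy, A. Rinaldo, P. Sarkar. On the convergence and straightness of rectified flow. arXiv:2410.14949.

[3] T. Pham, S. Roy, A. Rinaldo, P. Sarkar. Setting things straight: On the straightness and non-straightness of two-step rectified flow. arXiv:2610.36090.

[4] J. Hertrich, A. Chambolle, J. Delon. On the relation between rectified flows and optimal transport. NeurIPS, 2025. arXiv:2505.19712.

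[5] A. Chambolle, J. Hertrich. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042.

[6] U. Tanielian, T. Issenhuth, E. Dohmatob, J. Mary. Learning disconnected manifolds: A no GAN's land. ICML, 2020.

[7] A. Salmona, V. De Bortoli, J. Delon, A. Desolneux. Can push-forward generative models fit multimodal distributions? NeurIPS, 2022.

[8] T. Issenhuth, U. Tanielian, J. Mary, D. Picard. Unveiling the latent space geometry of push-forward generative models. ICML, 2023.

[9] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. Comm. Pure Appl. Math. 44, 1991.

[10] H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, 2nd edition, 2017.

[11] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

[12] M. Nutz. *Introduction to Entropic Optimal Transport.* Lecture notes, Columbia University, 2022.

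[13] P. Tsimpos, D. Sharp, Y. Marzouk. One-shot generative flows: Existence and obstructions. arXiv:2604.15439.

[14] T. Fall, E. H. S. Diop, M. Daoudi. Morphological flow matching: One-step generation via Hopf–Lax formula in Riemannian manifolds. arXiv:2611.40051.

[15] L. Caffarelli. The regularity of mappings with a convex potential. J. Amer. Math. Soc. 5, 1992.

[16] R. McCann, A. Rakshit. Discontinuities in optimal transport between nonconvex domains. arXiv:2611.03950.

[17] A.-A. Pooladian, H. Ben-Hamu, C. Domingo-Enrich, B. Amos, Y. Lipman, R. T. Q. Chen. Multisample flow matching: Straightening flows with minibatch couplings. ICML, 2023.

[18] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[19] P. Hajłasz. Sobolev spaces on an arbitrary metric space. Potential Anal. 5, 1996.
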